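# MAXIMAL $\ell^p$-REGULARITY FOR PRODUCTS OF RELAXED RESOLVENTS OF SUBDIFFERENTIALS WITH APPLICATION TO THE CONVEX FEASIBILITY PROBLEM

Claude

*Autonomous unpublished manuscript*

*Let $T$ be a finite product of resolvents of convex subdifferentials in a Hilbert space, with fixed relaxation parameters in $(0,2)$. We prove that the inexact iteration of $T$ has maximal $\ell^p$-regularity for all $1<p<\infty$, with a weak type estimate at $p=1$ and a Gaussian tail estimate at $p=\infty$. This yields maximal $L^p$-regularity for convex gradient flows starting in the domain of the subdifferential. If $T$ has a fixed point and $0<\theta\le1$, Halpern's iteration with arbitrary weights $\alpha_n=O(n^{-\theta})$ has residual $O(n^{-\theta}\sqrt{\log n})$. An example with two projections shows that the factor $\sqrt{\log n}$ is sharp.*

Keywords: Subdifferential, resolvent, Halpern iteration, maximal regularity, convex feasibility problem.
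MSC2020: 47H05, 47J25, 47J35, 90C25.

## 1. Introduction

Many problems in optimization ask for a common zero of monotone operators $A_1,\dots,A_m$ on a Hilbert space. The convex feasibility problem, where the $A_i$ are normal cones, is the basic example. A standard method applies the resolvents in turn and then, following Halpern [11], moves towards an anchor $u$. Kim and Tuyen [16] studied the algorithm

$$x_{n+1}=\alpha_nu+(1-\alpha_n)S_{m,n}\cdots S_{1,n}x_n,\qquad S_{i,n}=(1-\beta_{i,n})I+\beta_{i,n}J^{A_i}_{r_{i,n}},\tag{1}$$

with parameter sequences of bounded variation. Nandal and Chugh [18] removed that requirement. When a common zero exists, they obtained strong convergence under the conditions:

(i) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(ii) $\inf_n r_{i,n}>0$ and $0<\liminf_n\beta_{i,n}\le\limsup_n\beta_{i,n}<2$ for each $i$.

Thus the weights $\alpha_n$ may oscillate freely, but the theorem does not say what this freedom costs. For a nonexpansive map $T$ with a fixed point, Sabach and Shtern [20] and Lieder [17] proved that Halpern's iteration satisfies $\|x_n-Tx_n\|=O(1/n)$. These results and their extensions [9] use prescribed weights such as $1/(n+2)$. The rates of [4] for convex feasibility assume an error bound. For unanchored cyclic projections onto general convex sets, Reich and Zalas [19] obtained $o(n^{-1/2})$ for the residual and $o(n^{-1/4})$ for the distances to the sets.

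An irregular anchor term acts as a forcing term of which only the size is known. Bounding the residual by that size is a problem of *maximal regularity*. For $w'+\partial\varphi(w)\ni g$, Brezis [7, Theorem 3.6] proved that $g\in L^2$ and $\varphi(w(0))<\infty$ imply $w'\in L^2$. For linear analytic semigroups in Hilbert space, de Simon [10] obtained all exponents $1<p<\infty$ by singular integrals. Blunck [6] developed the discrete linear theory, which applies to products of linear orthogonal projections by [1]. We know of no extension of Brezis' theorem to $p\ne2$ for general convex $\varphi$. Products present a further obstacle, since for three or more sets the cycles of the projection method have no variational characterization [2].

This suggests two questions.

(a) Do products of relaxed resolvents of subdifferentials have maximal regularity for every $1<p<\infty$?

(b) What is the worst-case residual of (1) for such products if only the size of $\alpha_n$ is restricted?

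We answer both when $\beta_{i,n}$ and $r_{i,n}$ do not depend on $n$. The answer to (a) is affirmative (Theorems 3.1 and 3.2, and Corollary 3.3 for flows). For $\alpha_n=O(n^{-\theta})$ with $0<\theta\le1$, and when a fixed point exists, the answer to (b) is $n^{-\theta}\sqrt{\log n}$ up to constants (Theorems 3.4 and 4.2).

The proofs adapt several classical ideas. Lemma 2.4 uses a discrete half derivative in time, in the spirit of Kaplan [15] and of the multipliers of Zames and Falb [21]. The level set arguments follow John and Nirenberg [14] and Burkholder and Gundy [8], with Lemma 2.5 replacing the Calderón–Zygmund decomposition. Maxima of affine functions were used by Harvey et al. [13] to produce a logarithmic loss in subgradient descent.

## 2. Preliminaries

Let $H$ be a real Hilbert space. For $i=1,\dots,m$, let $f_i$ be a proper lower semicontinuous convex function on $H$, let $A_i=\partial f_i$, and fix $r_i>0$ and $\beta_i\in(0,2)$. Put

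$$J_i=(I+r_iA_i)^{-1},\qquad S_i=(1-\beta_i)I+\beta_iJ_i,\qquad T=S_m\cdots S_1.\tag{2}$$

The fixed point set $F(T)$ contains all common zeros of the $A_i$. It may be empty unless we say otherwise.

For $x\in H$, put $y^0=x$ and $y^i=S_iy^{i-1}$, and define

$$p^i(x)=J_iy^{i-1},\qquad d^i(x)=y^{i-1}-y^i,\qquad d(x)=(d^1(x),\dots,d^m(x))\in H^m .$$

We give $H^m$ its usual inner product. Then

$$d^i(x)\in\beta_ir_i\,\partial f_i(p^i(x)),\qquad \sum_id^i(x)=x-Tx,\qquad p^i(x)=Tx+(Bd(x))^i,\tag{3}$$

where $B$ is the linear operator on $H^m$ given by $(Bv)^i=(1-\beta_i^{-1})v^i+\sum_{j>i}v^j$. The constants

$$\mu=\min_i\frac{2-\beta_i}{\beta_i},\qquad \Gamma=1+\frac{2\pi^2\|B\|}{\mu}$$

depend only on $m$ and $\beta_1,\dots,\beta_m$.

For any sequence $\{x_n\}$ in $H$ we write

$$e_n=x_n-Tx_n,\qquad q_n=\|e_n\|^2,\qquad g_n=x_{n+1}-Tx_n,\qquad d_n=d(x_n).$$

We call $e_n$ the residual and $g_n$ the error. Note that

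$$x_n-x_{n+1}=e_n-g_n,\qquad Tx_n-Tx_{n+1}=e_{n+1}-g_n.\tag{4}$$

**Lemma 2.1.** *For all $x,y\in H$,*

$$\mu\|d(x)-d(y)\|^2\le\|x-y\|^2-\|Tx-Ty\|^2\le2\|x-y\|\,\|(x-Tx)-(y-Ty)\|.$$

*Proof.* Since $J_i$ is firmly nonexpansive, $S_i$ is $\beta_i/2$-averaged. By [5, Proposition 4.35],

$$\|S_ix-S_iy\|^2\le\|x-y\|^2-\frac{2-\beta_i}{\beta_i}\|(x-S_ix)-(y-S_iy)\|^2 .$$

Adding these inequalities along the product gives the first estimate. The second follows from $s^2-t^2\le2s(s-t)$ and the triangle inequality. □

**Lemma 2.2.** *Let $x_0,\dots,x_L\in H$ and $v_n=d_{n+1}-d_n$. Then*

$$\sum_{n=0}^{L-1}\langle e_{n+1}-e_0,\,e_{n+1}-g_n\rangle\le\sum_{0\le j\le k<L}\langle v_j,Bv_k\rangle .$$

*Proof.* Put $\psi_i=\beta_ir_if_i$ and $p_n^i=p^i(x_n)$. By (3),

$$\psi_i(p^i_n)-\psi_i(p^i_{n+1})\ge\langle d^i_{n+1},p^i_n-p^i_{n+1}\rangle,\qquad \psi_i(p^i_L)-\psi_i(p^i_0)\ge\langle d^i_0,p^i_L-p^i_0\rangle .$$

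Summation gives $\sum_{n,i}\langle d^i_{n+1}-d^i_0,p^i_n-p^i_{n+1}\rangle\le0$. By (3) and (4), $p^i_n-p^i_{n+1}=e_{n+1}-g_n-(Bv_n)^i$. Since $d_{n+1}-d_0=\sum_{j\le n}v_j$, the assertion follows. □

For an integer $L\ge1$, define

$$K(l)=\sum_{|l|<h\le L}\frac1h\quad(l\in\mathbb Z),\qquad [v,w]=\sum_{j,k=0}^{L-1}K(j-k)\langle v_j,w_k\rangle ,$$

where $v,w$ are $L$-tuples in a Hilbert space. The kernel is nonincreasing in $|l|$ and $\sum_{l=0}^{L-1}K(l)=L$. Hence

$$L\le\sum_{k=0}^{L-1}K(j-k)\le2L\qquad(0\le j<L).\tag{5}$$

**Lemma 2.3.** (i) *The form $[v,v]$ is a linear combination, with nonnegative coefficients depending only on $L$, of the quantities $\|v_j+\dots+v_k\|^2$, $0\le j\le k<L$.*

(ii) *For $v_0,\dots,v_{L-1}\in H^m$, we have $\big|\sum_{j\le k}\langle v_j,Bv_k\rangle\big|\le\pi^2\|B\|\,[v,v]$.*

(iii) *If $\eta_0=0$, $v_j=\eta_{j+1}-\eta_j$ and $\|g_k\|\le\delta$, then*

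$$|[v,g]|\le(\pi+2)\,\delta\Big(L\sum_{j=1}^{L}\|\eta_j\|^2\Big)^{1/2}+\delta L\|\eta_L\| .$$

*Proof.* (i) Put $\gamma_h=1/(h(h+1))$ for $h<L$ and $\gamma_L=1/L$. Comparing successive differences shows that $K(l)=\sum_{h=1}^L\gamma_h(h-|l|)_+$. Exactly $(h-|j-k|)_+$ intervals $I$ of $h$ consecutive integers contain both $j$ and $k$. Extending $v$ by zero, we get

$$[v,v]=\sum_{h=1}^L\gamma_h\sum_{|I|=h}\Big\|\sum_{j\in I}v_j\Big\|^2 .$$

(ii) In the complexification, put $\hat v(t)=\sum_jv_j\exp(\mathrm ijt)$ and $D_h(t)=\sum_{l=0}^{h-1}\exp(\mathrm ilt)$. By Parseval's identity,

$$\sum_{j\le k}\langle v_j,Bv_k\rangle=\int_{-\pi}^{\pi}D_L\langle\hat v,B\hat v\rangle\frac{dt}{2\pi},\qquad [v,v]=\int_{-\pi}^{\pi}\sum_{h=1}^L\gamma_h|D_h|^2\,\|\hat v\|^2\frac{dt}{2\pi}.$$

Let $s=\min\{L,\pi/|t|\}\ge1$. Then $|D_L(t)|\le s$, and $|D_h(t)|\ge2h/\pi$ for $h\le s$. As $\gamma_h\ge1/(2h^2)$, we obtain

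$$\sum_h\gamma_h|D_h(t)|^2\ge\frac{2\lfloor s\rfloor}{\pi^2}\ge\frac{|D_L(t)|}{\pi^2},$$

which proves (ii).

(iii) Summation by parts gives

$$\sum_{j=0}^{L-1}K(j-k)v_j=K(L-1-k)\eta_L+\sum_{j=1}^{L-1}b(j-k)\eta_j ,$$

where $b(l)=1/l$ for $l\ge1$ and $b(l)=1/(l-1)$ for $l\le0$. The first term contributes at most $\delta L\|\eta_L\|$ to $|[v,g]|$.

Convolution with the kernel $1/l$, taken as zero at $l=0$, has norm $\pi$ on $\ell^2(\mathbb Z)$ by Hilbert's inequality [12], and hence also on $\ell^2(\mathbb Z;H)$. This kernel differs from $b$ by a sequence of $\ell^1$-norm $2$. The Cauchy–Schwarz inequality completes the proof. □

The next lemma provides a Lyapunov function on each time scale $L$. Put

$$Y_k^L=\sum_{h=1}^L\|e_{k+h}-e_k\|^2,\qquad Z_k^L=\sum_{k\le j<l\le k+L-1}\|e_j-e_l\|^2 .$$

In particular, $Z_k^1=0$.

**Lemma 2.4.** *Let $\|g_n\|\le\delta$ for $0\le n<N$, and let $1\le L\le N$. There are weights $\omega_0,\dots,\omega_{L-1}\ge\Gamma L$ and numbers $\Phi_k$ such that*

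$$\sum_{h=0}^{L-1}\omega_hq_{k+h}-5\Gamma Z^L_k\le\Phi_k\le\sum_{h=0}^{L-1}\omega_hq_{k+h}\qquad(0\le k\le N-L+1),\tag{6}$$

$$\Phi_{k+1}+\tfrac12Y_k^L\le\Phi_k+256\,\Gamma^2\delta^2L\qquad(0\le k\le N-L).\tag{7}$$

*Proof.* We omit the superscript $L$. Define

$$U_k=\sum_{h=0}^{L-1}(L-h)q_{k+h},\qquad P_k=\sum_{j,l=0}^{L-1}K(j-l)\langle e_{k+j},e_{k+l}\rangle,\qquad \Phi_k=U_k+\Gamma P_k-\tfrac14Z_k ,$$

and $\omega_h=L-h+\Gamma\sum_{l=0}^{L-1}K(h-l)$. By (5), $\omega_h\ge\Gamma L$. By translation of the indices, it suffices to treat $k=0$.

Polarization gives

$$\sum_h\omega_hq_h-\Phi_0=\frac\Gamma2\sum_{j,l=0}^{L-1}K(j-l)\|e_j-e_l\|^2+\frac14Z_0 .$$

Let $\bar e$ be the mean of $e_0,\dots,e_{L-1}$. By (5), the double sum is at most $8L\sum_{j<L}\|e_j-\bar e\|^2=8Z_0$. This proves (6).

Next, let $v_j=d_{j+1}-d_j$. Write $E=(e_j)$, $E'=(e_{j+1})$ and $g=(g_j)$, where $0\le j<L$. By (4), the sums of $v$, $E-g$ and $E'-g$ over an interval are, up to sign, increments of $d_n$, $x_n$ and $Tx_n$. Applying Lemma 2.1 to each term in Lemma 2.3(i), we obtain

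$$0\le\mu[v,v]\le[E-g,E-g]-[E'-g,E'-g]=P_0-P_1+2[E'-E,g].\tag{8}$$

We have $2\langle e_h-e_0,e_h\rangle=q_h-q_0+\|e_h-e_0\|^2$ and $\sum_{h=1}^L(q_h-q_0)=U_1-U_0$. Therefore Lemmas 2.2 and 2.3(ii) give

$$U_1-U_0+Y_0\le2\delta\sqrt{LY_0}+\Gamma\mu[v,v].\tag{9}$$

Put $Y'=\sum_{h=0}^{L-1}\|e_L-e_h\|^2$. Counting the pairs in $\{0,\dots,L\}$ in two ways gives $Y'+Z_0=Y_0+Z_1$. The triangle inequality gives $L\|e_L-e_0\|^2\le2(Y_0+Y')$. Now combine (8), (9) and Lemma 2.3(iii) with $\eta_j=e_j-e_0$. Since $2+2(\pi+2)+2\sqrt2<16$,

$$\begin{aligned}U_1-U_0+\Gamma(P_1-P_0)+Y_0&\le16\,\Gamma\delta\sqrt{L(Y_0+Y')}\\&\le\tfrac14(Y_0+Y')+256\,\Gamma^2\delta^2L\\&=\tfrac12Y_0+\tfrac14(Z_1-Z_0)+256\,\Gamma^2\delta^2L .\end{aligned}$$

This is (7). □

**Lemma 2.5.** *Let $x_0,\dots,x_N,z_0\in H$ and $\delta>0$. There are $z_1,\dots,z_N$ such that*

$$\|z_{n+1}-Tz_n\|\le\delta,\qquad\|x_{n+1}-z_{n+1}\|\le\big(\|x_n-z_n\|+\|g_n\|-\delta\big)_+ .$$

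*If $z_0=x_0$, then also*

$$\#\{n:z_n\ne x_n\}\le\frac2\delta\sum_{n<N}\Big(\|g_n\|-\frac\delta2\Big)_+ .$$

*Proof.* Let $z_{n+1}$ be the point nearest to $x_{n+1}$ in the closed ball of radius $\delta$ about $Tz_n$. The first assertions follow because $T$ is nonexpansive. With $\rho_n=\|x_n-z_n\|$, they imply

$$\rho_{n+1}+\tfrac\delta2\mathbf 1_{\{\rho_{n+1}>0\}}\le\rho_n+\big(\|g_n\|-\tfrac\delta2\big)_+ .$$

Summing over $n$ gives the last assertion. □

**Lemma 2.6** ([7, Chapter III], [3, Section 4.1]). *Let $A$ be maximal monotone, $w_0\in\overline{D(A)}$ and $g\in L^1(0,\tau;H)$. The problem $w'+Aw\ni g$, $w(0)=w_0$, has a unique weak solution. It is the uniform limit, as $h=\tau/N\to0$, of the piecewise affine interpolants of $w_n=(I+hA)^{-1}(w_{n-1}+h\bar g_n)$, where $\bar g_n$ is the mean of $g$ on $((n-1)h,nh)$. If $w\in W^{1,1}(0,\tau;H)$, then the inclusion holds almost everywhere.*

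## 3. Main results

**Theorem 3.1.** *Let $T$ be given by (2). There is $\kappa\ge1$, depending only on $m$ and $\beta_1,\dots,\beta_m$, with the following property. If $N\ge1$, $\delta>0$ and $\|x_{n+1}-Tx_n\|\le\delta$ for $0\le n<N$, then for all $t\ge0$,*

$$\#\big\{1\le n\le N:\ \|x_n-Tx_n\|^2>\|x_0-Tx_0\|^2+\kappa\delta^2t\big\}\le2N\exp(-t).\tag{10}$$

*In particular,*

$$\|x_N-Tx_N\|^2\le\|x_0-Tx_0\|^2+\kappa\delta^2\log(2N).\tag{11}$$

*Proof.* Put $M=\lceil80\Gamma\rceil$, $c=1/(24M)$ and $C_1=2^{16}\Gamma M$. The main step is the following statement, for every $N\ge1$.

*Claim. If $q_0\le\lambda<q_n$ for $1\le n\le N$, then $q_n\le\lambda+C_1\delta^2$ for at least $cN$ indices $n\in\{1,\dots,N\}$.*

**Case 1.** Suppose that $N<6M$. Lemma 2.4 with $L=1$ gives $q_1\le q_0+256\Gamma\delta^2$. Since $cN<1$, the index $n=1$ suffices.

**Case 2.** Suppose that $N\ge6M$. Let $L$ be the power of two with $6ML\le N<12ML$.

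We first modify the beginning of the sequence. Put $z_n=T^nx_0$ for $n\le L$. Nonexpansiveness gives $\|z_n-Tz_n\|^2\le\lambda$ for these $n$, and $\|z_L-x_L\|\le L\delta$. Continue from $z_L$ by Lemma 2.5, with $2\delta$ in place of $\delta$. Then $z_n=x_n$ for $n\ge2L$.

The required indices will be found in $[2L,N]$, so we may work with $\{z_n\}$. Its errors have norm at most $2\delta$, and its residuals satisfy

$$q_n\le\lambda\quad(0\le n\le L),\qquad q_n>\lambda\quad(2L\le n\le N).\tag{12}$$

For $\ell\in\{1,2,4,\dots,L\}$, put

$$b_\ell=N-4M\ell\ge2L,\qquad V_\ell=\sum_{0\le k<b_\ell}Y_k^\ell ,$$

and put $V_{1/2}=0$. Let $b_\ell\le b<b_\ell+M\ell$. We sum (7) on the scale $\ell$ over $0\le k<b$, and estimate $\Phi_0$ and $\Phi_b$ by (6) and (12). The terms $\lambda\sum_h\omega_h$ cancel, leaving

$$\Gamma\ell\sum_{h=0}^{\ell-1}(q_{b+h}-\lambda)+\tfrac12V_\ell\le5\Gamma Z_b^\ell+2^{10}\Gamma^2\delta^2\ell N.\tag{13}$$

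Next, we show that

$$\sum_{b=b_\ell}^{b_\ell+M\ell-1}Z^\ell_b\le8\ell\,V_{\ell/2}.\tag{14}$$

Both sides vanish for $\ell=1$, so let $\ell\ge2$. A term $\|e_j-e_l\|^2$ occurs at most $\ell$ times on the left. If it occurs, then $0<l-j<\ell$ and $l<b_\ell+2M\ell=b_{\ell/2}$. With $k=\lfloor(j+l)/2\rfloor$,

$$\|e_j-e_l\|^2\le2\|e_j-e_k\|^2+2\|e_k-e_l\|^2 .$$

Both new pairs have gap at most $\ell/2$. A given pair arises at most twice as a first half and at most twice as a second half. This proves (14).

Let $X_\ell\ge0$ be the average of the first term of (13) over the $M\ell$ values of $b$. Since $40\Gamma/M\le1/2$, (13) and (14) imply

$$X_\ell+\tfrac12V_\ell\le\tfrac12V_{\ell/2}+2^{10}\Gamma^2\delta^2\ell N .$$

Summing over $\ell=1,2,4,\dots,L$ gives $X_L\le2^{11}\Gamma^2\delta^2LN$. Hence, for some $b\in[b_L,b_L+ML)$,

$$\sum_{h=0}^{L-1}(q_{b+h}-\lambda)\le2^{11}\Gamma\delta^2N\le\tfrac12C_1\delta^2L .$$

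All terms of this sum are positive, so at least $L/2\ge cN$ of them are at most $C_1\delta^2$. The claim is proved.

Finally, return to the original sequence and put $\nu(\lambda)=\#\{1\le n\le N:q_n>\lambda\}$. For $\lambda\ge q_0$, split the counted set into maximal runs $\{k+1,\dots,l\}$ of consecutive integers. For each run $q_k\le\lambda$, so the claim applies to $x_k,\dots,x_l$. Therefore

$$\nu(\lambda+C_1\delta^2)\le(1-c)\,\nu(\lambda).$$

With $\kappa=C_1/c$, iteration gives $\nu(q_0+\kappa\delta^2t)\le(1-c)^{\lfloor t/c\rfloor}N\le2N\exp(-t)$. This is (10). For every $t>\log(2N)$ the set in (10) is empty, which gives (11). □

**Theorem 3.2.** *Let $T$ and $\kappa$ be as in Theorem 3.1. For arbitrary $x_0,\dots,x_N\in H$, put*

$$\sigma_n=\big(\|x_n-Tx_n\|^2-\|x_0-Tx_0\|^2\big)_+^{1/2},$$

*so that $\sigma_n=\|x_n-Tx_n\|$ if $x_0\in F(T)$. Then, for $1<p<\infty$,*

$$\Big(\sum_{n=1}^N\sigma_n^p\Big)^{1/p}\le\frac{8\sqrt\kappa\,p^{3/2}}{p-1}\Big(\sum_{n=0}^{N-1}\|x_{n+1}-Tx_n\|^p\Big)^{1/p}.\tag{15}$$

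*Moreover, for all $\lambda>0$,*

$$\lambda\,\#\{n:\sigma_n>\lambda\}\le8\sqrt\kappa\sum_{n=0}^{N-1}\|x_{n+1}-Tx_n\|.\tag{16}$$

*Proof.* Fix $p\ge1$ and define $\varepsilon>0$ by $3/(4\kappa\varepsilon^2)=(p+2)\log2$. Then $\varepsilon^{-1}\le2\sqrt{\kappa p}$.

For $\lambda>0$, put $\nu(\lambda)=\#\{n:\sigma_n>\lambda\}$, and let $\{k+1,\dots,l\}$ be a maximal run in this set. Since $\sigma_0=0$, we have $k\ge0$ and $q_k\le q_0+\lambda^2$. Apply Lemma 2.5 to $x_k,\dots,x_l$ with $z_k=x_k$ and $\delta=2\varepsilon\lambda$. If $n$ belongs to the run and $\sigma_n>2\lambda$, then either $z_n\ne x_n$ or

$$\|z_n-Tz_n\|^2>\|z_k-Tz_k\|^2+3\lambda^2 .$$

By (10), the second alternative holds for at most $2^{-p-1}(l-k)$ indices. The first is counted by Lemma 2.5. Adding over all runs, we obtain

$$\nu(2\lambda)\le2^{-p-1}\nu(\lambda)+\sum_{n<N}\Big(\frac{\|g_n\|}{\varepsilon\lambda}-1\Big)_+ .\tag{17}$$

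For $p>1$, multiply (17) by $p\lambda^{p-1}$ and integrate over $(0,\infty)$. This gives

$$2^{-p-1}\sum_n\sigma_n^p\le\frac{\varepsilon^{-p}}{p-1}\sum_n\|g_n\|^p .$$

Since $(p-1)^{-1/p}\le p/(p-1)$, (15) follows.

For $p=1$, put $Q=\sup_{\lambda>0}\lambda\nu(\lambda)$, which is finite. Multiplying (17) by $2\lambda$ gives $Q\le Q/2+2\varepsilon^{-1}\sum_n\|g_n\|$, and (16) follows. □

**Corollary 3.3.** *Let $\varphi$ be a proper lower semicontinuous convex function on $H$. Let $\xi\in\partial\varphi(w_0)$, $0<\tau<\infty$, $1<p<\infty$ and $g\in L^p(0,\tau;H)$. Then the weak solution of $w'+\partial\varphi(w)\ni g$, $w(0)=w_0$, belongs to $W^{1,p}(0,\tau;H)$ and satisfies the inclusion almost everywhere. With an absolute constant $C$,*

$$\|g-w'\|_{L^p}\le\tau^{1/p}\|\xi\|+\frac{C\,p^{3/2}}{p-1}\|g\|_{L^p}.$$

*Proof.* Use the notation of Lemma 2.6, and take $m=1$, $\beta_1=1$ and $T=(I+h\partial\varphi)^{-1}$. Then $\kappa$ is an absolute constant. Put $x_0=w_0+h\xi$ and $x_n=w_{n-1}+h\bar g_n$. We have $Tx_n=w_n$, so

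$$e_0=h\xi,\qquad x_n-Tx_{n-1}=h\bar g_n,\qquad e_n=h\bar g_n-(w_n-w_{n-1})\quad(n\ge1).$$

Let $w^h$ be the affine interpolant and let $g^h$ be the step function with values $\bar g_n$. From $\|e_n\|\le\|e_0\|+\sigma_n$, (15) and Jensen's inequality, $\|g^h-(w^h)'\|_{L^p}$ obeys the asserted bound.

As $h\to0$, $g^h\to g$ in $L^p$ and $w^h\to w$ uniformly. Weak compactness in $L^p(0,\tau;H)$ and weak lower semicontinuity of the norm give $w\in W^{1,p}$ and the estimate. The inclusion holds by Lemma 2.6. □

We now turn to algorithm (1).

**Theorem 3.4.** *Let $T$ be given by (2) and let $z\in F(T)$, for instance a common zero of the $A_i$. Let $0<\theta\le1$ and $a\ge0$, and let $\{\alpha_n\}\subset[0,1]$ be any sequence with $\alpha_n\le a(n+1)^{-\theta}$. For $x_0,u\in H$, define*

$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n,\qquad n\ge0,\tag{18}$$

*and put $R=\max\{\|x_0-z\|,\|u-z\|\}$. Then, for all $n\ge1$,*

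$$\|x_n-Tx_n\|\le C(1+a)R\,\frac{\sqrt{\log(n+1)}}{n^\theta},\qquad\|d(x_n)-d(z)\|\le\frac{C(1+a)R}{n^{\theta/2}},$$

*where $C$ depends only on $m$ and $\beta_1,\dots,\beta_m$.*

*Proof.* We may assume $R>0$. By induction $\|x_k-z\|\le R$, so $\|x_{k+1}-Tx_k\|\le2R\alpha_k$. Fix $n$ and put

$$L=\lceil n^\theta/2\rceil,\qquad\delta=(2+4a)Rn^{-\theta}.$$

Then $L\le n^\theta$, $2L\le n+1$, and $\|x_{k+1}-Tx_k\|\le\delta-R/L$ for $k\ge n-L$.

Apply Lemma 2.5 to $x_{n-L},\dots,x_n$ with $z_0=z$. The distance between the two sequences drops by at least $R/L$ at each step until it vanishes. We thus obtain $z_0,\dots,z_L$ with errors of norm at most $\delta$ and $z_L=x_n$. Since $z_0=Tz_0$, the first estimate follows from (11).

From now on, $e_k$, $q_k$ and $d_k$ refer to $\{z_k\}$. If $I\subset\{1,\dots,L\}$ has $\ell$ elements, (10) gives

$$\sum_{k\in I}q_k\le\kappa\delta^2\int_0^\infty\min\{\ell,2L\exp(-t)\}\,dt=\kappa\delta^2\ell\Big(1+\log\frac{2L}\ell\Big).$$

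Let $s=\lfloor\log_2L\rfloor$. For $0\le j\le s$, put

$$I_j=\{L-2^j+1,\dots,L\},\qquad\tau_j=\delta\sqrt{\kappa(s-j+3)} .$$

The mean of $q_k$ over $I_j$ is at most $\tau_j^2$. Hence some $k_j\in I_j$ satisfies $\|e_{k_j}\|\le\tau_j$. By (4) and the Cauchy–Schwarz inequality, the set $\{z_k:k\in I_j\}$ has diameter at most $2^j(\tau_j+\delta)\le2^{j+1}\tau_j$.

Note that $k_0=L$, and put $k_{s+1}=0$. Since $z_0\in F(T)$, we have $\|z_{k_s}-z_0\|\le L\delta$. Thus, for all $0\le j\le s$,

$$\|z_{k_j}-z_{k_{j+1}}\|\le2^{j+2}\tau_j,\qquad\|e_{k_j}-e_{k_{j+1}}\|\le2\tau_j .$$

Lemma 2.1 gives $\mu\|d_{k_j}-d_{k_{j+1}}\|^2\le2^{j+4}\tau_j^2$. Therefore

$$\|d(x_n)-d(z)\|\le\frac4{\sqrt\mu}\sum_{j=0}^s2^{j/2}\tau_j\le4\delta\sqrt{\frac{\kappa L}\mu}\,\sum_{l=0}^\infty2^{-l/2}\sqrt{l+3},$$

which proves the second estimate. □

**Remark 3.5.** Theorems 3.1 and 3.2 do not extend to all maximal monotone operators. On $\mathbb C=\mathbb R^2$, let $Ax=\mathrm itx$ with $t>0$, so that $Tx=x/(1+\mathrm it)$ is its resolvent. Take $x_0=0$ and $x_n=(|1+\mathrm it|/(1+\mathrm it))^n$ for $n\ge1$. For $n\ge1$, $\|e_n\|$ is a positive constant and $\|g_n\|\le\frac t2\|e_n\|$. Letting $N\to\infty$ shows that the constant in (15) would be at least $2/t$, which is unbounded as $t\to0$. The deduction of (15) from (10) uses only nonexpansiveness, so (10) has no uniform constant either.

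## 4. Application and example

Let $C_1,\dots,C_m$ be closed convex subsets of $H$ with $S=\bigcap_iC_i\ne\emptyset$. If $f_i$ is the indicator function of $C_i$, then $J_i=P_{C_i}$, and

$$T=\big((1-\beta_m)I+\beta_mP_{C_m}\big)\cdots\big((1-\beta_1)I+\beta_1P_{C_1}\big).\tag{19}$$

By [18, Theorem 3.2], the sequence (18) converges strongly to $P_Su$ if $\{\alpha_n\}\subset(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. The following rates need no regularity of the sets or of the weights.

**Theorem 4.1.** *Let $T$ be given by (19) with $\beta_i\in(0,2)$, and let $z\in S$. Let $\{\alpha_n\}$, $\{x_n\}$ and $R$ be as in Theorem 3.4. Then, for all $n\ge1$,*

$$\|x_n-Tx_n\|\le C(1+a)R\,\frac{\sqrt{\log(n+1)}}{n^\theta},\qquad\max_i\operatorname{dist}(x_n,C_i)\le\frac{C(1+a)R}{n^{\theta/2}},$$

*where $C$ depends only on $m$ and $\beta_1,\dots,\beta_m$.*

*Proof.* We have $d(z)=0$, $p^i(x)\in C_i$ and $x-p^i(x)=\sum_{j<i}d^j(x)+d^i(x)/\beta_i$. Both estimates now follow from Theorem 3.4. □

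The following example shows that oscillating weights do produce the factor $\sqrt{\log n}$.

**Theorem 4.2.** *Let $0<\theta\le1$. Consider (18) with $x_0=u$, $T=P_{C_2}P_{C_1}$ and*

$$\tfrac1{500}(n+2)^{-\theta}\le\alpha_n\le(n+2)^{-\theta}.\tag{20}$$

(i) *There is $c_\theta>0$ such that, for every sufficiently large $N$, one can choose a polyhedron $C_1$ and a hyperplane $C_2$ in a Euclidean space, a point $u$ with $\operatorname{dist}(u,C_1\cap C_2)\le2$, and weights satisfying (20), for which*

$$\|x_N-Tx_N\|\ge c_\theta N^{-\theta}\sqrt{\log N}.$$

(ii) *For every positive sequence $\varepsilon_n\to0$, one can choose two intersecting closed convex sets in $\ell^2$, a point $u$ and weights satisfying (20), for which $\|x_n-Tx_n\|\ge\varepsilon_nn^{-\theta}\sqrt{\log n}$ for infinitely many $n$.*

*Proof.* (i) We first construct the normals of the polyhedron. Let $u,v_0,v_1,v_1',\dots,v_r,v_r'$ be an orthonormal basis of a Euclidean space $E$, where $r$ will be chosen later. Put $\zeta_1=100v_0$. For $1\le k\le r$, given $\zeta=\zeta_{3k-2}$ and $Q=\|\zeta\|^2$, define

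$$\zeta_{3k-1}=\Big(1-\frac{17}Q\Big)\zeta+4v_k,\qquad\zeta_{3k}=\Big(1-\frac{50}Q\Big)\zeta+8v_k,\qquad\zeta_{3k+1}=\Big(1-\frac{51}Q\Big)\zeta+8v_k+7v_k' .$$

Then $\|\zeta_{3k+1}\|^2=Q+11+51^2/Q$. Hence $Q\ge10^4$ at every stage, and $Q$ increases each time by a number in $[11,12]$. Since $\|\zeta_{3k}\|^2\ge Q-36$, we get $\|\zeta_{3r}\|^2\ge11r$.

For $j\equiv1,2,0\pmod3$, let $(t_j,s_j)$ be $(7,14)$, $(14,14)$, $(21,21)$, respectively. Put

$$\xi_0=1500u,\qquad\xi_j=s_ju+\zeta_j,\qquad c_{ij}=\langle\xi_j-\xi_i,\;t_ju-\xi_j\rangle\qquad(i\ge0,\ j\ge1).$$

We claim that, with an absolute constant $C_0$,

$$c_{j-1,j}\ge\tfrac12,\qquad c_{ij}\le-\tfrac12\quad(i>j),\qquad|c_{ij}|\le C_0(j-i)^2 .\tag{21}$$

For the first inequality, direct computation gives $c_{01}=402$. For $j=3k-1,\,3k,\,3k+1$, the number $c_{j-1,j}$ equals $1-289/Q$, $1-1650/Q$, $1-51/Q$, respectively.

For the second, let $3k-2\le j\le3k$. If $i\ge3k+1$, then $\zeta_i$ is a multiple of $\zeta_{3k+1}$ by a factor in $(0,1]$, plus a combination of $v_l,v_l'$ with $l>k$. Thus $\langle\zeta_i,\zeta_j\rangle\le\langle\zeta_{3k+1},\zeta_j\rangle$, because the right side is positive. We obtain the following values and upper bounds for $c_{ij}$, all at most $-1/2$.

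| | $i=3k-1$ | $i=3k$ | $i\ge3k+1$ |
|---|---|---|---|
| $j=3k-2$ | $-17$ | $-1$ | $\le-2$ |
| $j=3k-1$ | | $16-33(1-17/Q)$ | $\le16-34(1-17/Q)$ |
| $j=3k$ | | | $\le-(1-50/Q)$ |

For the third, both $\|\xi_{j+1}-\xi_j\|$ and $\big|\|\xi_{j+1}\|^2-\|\xi_j\|^2\big|$ are bounded by an absolute constant, and

$$2c_{ij}=2t_j\langle\xi_j-\xi_i,u\rangle+\|\xi_i\|^2-\|\xi_j\|^2-\|\xi_j-\xi_i\|^2 .$$

This proves (21).

Next, we choose the weights. Fix an integer $\Lambda\ge2$ with $\sum_{l\ge2}\Lambda^{1-l}(C_0l^2+1)\le1/4$. Put

$$r=\Big\lfloor\frac{\theta\log N}{6\log\Lambda}\Big\rfloor,\qquad\ell_j=\Lambda^{3r-j},\qquad M=\sum_{j=1}^{3r}\ell_j\le N^{\theta/2},\qquad\delta=\frac{(N+1)^{-\theta}}{1500}.$$

Let $n_0=N-M$ and $n_j=n_{j-1}+\ell_j$. For $1\le j\le3r$, call $\{n_{j-1}+1,\dots,n_j\}$ block $j$. Put $\alpha_{n-1}=\delta t_j$ when $n$ lies in block $j$, and let all other weights be $\alpha_n=(n+2)^{-\theta}$. Then (20) holds for large $N$.

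We now define points $y_n\in E$ and affine functions $\varphi_j$ on $E$. Put $\varphi_0(y)=1+\langle\xi_0,y\rangle$, and put $y_n=0$, $h_n=1$ for $n\le n_0$. Inductively, let $\varphi_j$ have gradient $\xi_j$ and agree with $\varphi_{j-1}$ at $y_{n_{j-1}}$. For $n$ in block $j$, let $y_n$ be the unique solution of the linear equation

$$y_n+\delta\varphi_j(y_n)\xi_j=\alpha_{n-1}u+(1-\alpha_{n-1})y_{n-1},\tag{22}$$

and put $h_n=\varphi_j(y_n)$. Then

$$y_n-y_{n-1}=\delta\big(t_j(u-y_{n-1})-h_n\xi_j\big),\qquad h_n-h_{n-1}=\langle\xi_j,y_n-y_{n-1}\rangle .$$

Let $X=\max_j\|\xi_j\|$, so that $1500\le X=O(\sqrt{\log N})$ and $M\delta X^4\to0$. Suppose that $\|y_{n-1}\|\le1$ and $|h_{n-1}|\le2$. From

$$(1+\delta\|\xi_j\|^2)h_n=h_{n-1}+\delta t_j\langle\xi_j,u-y_{n-1}\rangle$$

we get $|h_n|\le3$ for large $N$. Consequently $\|y_n-y_{n-1}\|\le4\delta X$ and $|h_n-h_{n-1}|\le4\delta X^2$. By induction, $\|y_n\|$ and $|h_n-1|$ are at most $4M\delta X^2$ for all $n\le N$. Hence, for large $N$ and $n$ in block $j$,

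$$h_n\ge\frac12,\qquad\Big\|\frac{y_n-y_{n-1}}\delta-(t_ju-\xi_j)\Big\|\le8M\delta X^3\le\frac1{8X}.\tag{23}$$

Next, we show that

$$\langle y_n,u\rangle\le0,\qquad\varphi_i(y_n)\le h_n\qquad(0\le n\le N,\ 0\le i\le3r).\tag{24}$$

By (23), $\langle y_n,u\rangle$ decreases by at least $6\delta$ at each step of block $1$. It increases by at most $\delta$ at each of the remaining $M-\ell_1\le\ell_1$ steps. This gives the first inequality.

For the second, put $G_n=h_n-\varphi_i(y_n)$. It vanishes for $n_{i-1}\le n\le n_i$ if $i\ge1$, and for $n\le n_0$ if $i=0$. By (23), at each step of block $j$ its increment differs from $\delta c_{ij}$ by at most $\delta/4$. By (21), $G_n$ is therefore nonincreasing before block $i$, and so is nonnegative there. In block $i+1$ it increases, reaching at least $\delta\ell_{i+1}/4$. All later blocks together lower it by at most

$$\delta\ell_{i+1}\sum_{l\ge2}\Lambda^{1-l}(C_0l^2+1)\le\delta\ell_{i+1}/4 .$$

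This proves (24).

Finally, identify $E$ with the hyperplane $C_2=E\times\{0\}$ in $E\times\mathbb R$, and put

$$C_1=\big\{(y,h):\ \langle y,u\rangle\le0,\ \ \sqrt\delta\,\varphi_i(y)\le h\ \text{ for }0\le i\le3r\big\}.$$

By (24), $(y_n,\sqrt\delta h_n)\in C_1$. Also $\varphi_i(-u)\le\varphi_i(0)-14<0$, so $-u\in C_1\cap C_2$.

We verify by induction that $P_{C_1}x_n=(y_n,\sqrt\delta h_n)$, and hence $Tx_n=y_n$. For $n\le n_0$ we have $x_n=su$ with $s\ge1500\delta$, and

$$(x_n,0)-(0,\sqrt\delta)=\sqrt\delta\,(\sqrt\delta\,\xi_0,-1)+(s-1500\delta)(u,0).$$

For $n$ in block $j$, the right side of (22) is $x_n$, and

$$(x_n,0)-(y_n,\sqrt\delta h_n)=\sqrt\delta\,h_n(\sqrt\delta\,\xi_j,-1).$$

In both cases the difference is a nonnegative combination of outer normals of active constraints, which identifies the projection. Therefore

$$\|x_N-Tx_N\|=\delta h_N\|\xi_{3r}\|\ge\tfrac12\delta\sqrt{11r}\ge c_\theta N^{-\theta}\sqrt{\log N}.$$

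(ii) For $n<n_0$, the argument above used only that $\alpha_n\ge1500\delta$. Choose $N_1<N_2<\cdots$, with associated numbers $\delta_k$ and $M_k$, growing so fast that

$$N_{k+1}-M_{k+1}>N_k,\qquad1500\,\delta_{k+1}\le7\delta_k,\qquad\varepsilon_{N_k}\le2^{-k}c_\theta .$$

Use the weights of the $k$-th example for $N_k-M_k\le n<N_k$, and put $\alpha_n=(n+2)^{-\theta}$ otherwise. The conclusion of (i) then holds for every example with this single sequence of weights.

Scale the sets and the anchor of the $k$-th example by $2^{-k}$, and form the Hilbert direct sum. The two product sets contain the negative of the resulting anchor, and the projections onto them act componentwise. The $k$-th component gives the required bound at $n=N_k$. □

**Remark 4.3.** The constant in (15) grows like $\sqrt p$ as $p\to\infty$, and this order is optimal already for two projections. Apply (15) to $x_{n_0},\dots,x_N$ from Theorem 4.2(i), with $\theta=1$ and $N=\lfloor\exp p\rfloor$. The initial residual and the $\ell^p$-norm of the errors are $O(\delta)$, whereas the last residual is at least a constant multiple of $\delta\sqrt p$.

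## 5. Conclusions

For products of relaxed resolvents of convex subdifferentials in Hilbert space, we proved maximal $\ell^p$-regularity for $1<p<\infty$ and estimates at both endpoints. The constants do not depend on the functions, the resolvent parameters or the dimension. The result passes to convex gradient flows.

The same estimates determine the cost of the freedom in the weights established in [18]. When a fixed point exists, weights of order $n^{-\theta}$, $0<\theta\le1$, give a worst-case residual of exact order $n^{-\theta}\sqrt{\log n}$. In a consistent feasibility problem, the distances to the sets are $O(n^{-\theta/2})$ with no logarithm. Relaxation and resolvent parameters that vary with $n$, and Banach spaces, are not covered here.
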